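# A Trichotomy for State-Tracking in Linear RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

What a linear recurrent neural network (LRNN) can compute depends on the state-transition matrices it may use. Grazzi et al. (2025) showed that the signs of their eigenvalues matter in finite precision, and later work placed several individual architectures in circuit classes. We classify all architectures at once, in exact arithmetic. For every set of rational matrices of a fixed size, computing the recurrence is in $\mathsf{TC}^0$, is $\mathsf{NC}^1$-complete, or is $\mathsf{GapNC}^1$-complete and hence as hard as for unrestricted matrices. The case is determined by the groups through which products of the matrices act on subspaces. The matrices may be singular, the set may be infinite, and for finite sets the case is decidable. This extends the solvability criterion of Barrington and Thérien from finite monoids to all rational matrix monoids, where one new case appears. As consequences, widening the parameter range of a rationally parametrized architecture never changes its class, and matrices with positive eigenvalues are either simultaneously triangularizable or $\mathsf{GapNC}^1$-complete.

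## 1 Introduction

An LRNN multiplies its state by an input-dependent matrix at every step. Architectures differ mainly in which matrices they allow. Mamba uses diagonal matrices (Gu & Dao, 2024), DeltaNet uses generalized Householder (GH) matrices $I-\beta kk^\top$ (Yang et al., 2024), and PD-SSM uses matrices with one nonzero entry per column (Terzić et al., 2025). Many recent designs aim at *state-tracking*, the ability to compose a long sequence of updates. Its hard instances are conjectured to lie outside $\mathsf{TC}^0$, the class that contains Transformers and diagonal LRNNs (Merrill et al., 2024).

Grazzi et al. (2025) identified two obstacles to state-tracking in finite precision: nonnegative eigenvalues and real triangular structure. They removed both for DeltaNet by extending its eigenvalue range from $[0,1]$ to $[-1,1]$. In exact arithmetic, Merrill et al. (2026) arranged the main architectures on three levels, with diagonal models at the bottom, PD-SSM in the middle, and DeltaNet and RWKV-7 at the top.

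These results treat one family at a time. They leave open which property of the matrices determines the level, and whether other families give further levels. We answer both questions. Our *contributions* are:

1. We assign one of three algebraic types to every set of rational matrices and prove that the type determines the complexity of the recurrence (Theorem 1). The upper bounds hold for any fixed number of layers and heads.
2. We prove that *every* set of the third type can simulate an arbitrary LRNN layer, up to a $\mathsf{TC}^0$ encoder and decoder. For example, any two noncommuting GH matrices with positive eigenvalues suffice, even in dimension two (Corollary 3).
3. We show that the type depends only on the polynomial equations satisfied by the products, and that it is computable for finite sets (Theorem 2).
4. For the usual continuously parametrized architectures, we show that the middle level cannot occur and that hardness already holds with a linear readout, on every open range of parameters (Theorem 3).

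## 2 Related Work

**Expressivity of LRNNs.** Finite-precision results include those of Grazzi et al. (2025), Peng et al. (2025), Siems et al. (2025) and Petty et al. (2026). Nowak et al. (2026) show that such results can depend on the model of arithmetic. The closest work to ours is Merrill et al. (2026), who prove $\mathsf{NC}^1$-completeness for permutation-diagonal LRNNs and $\mathsf{PNC}^1$-completeness for DeltaNet and RWKV-7. Their simulations of weighted automata, and those of Siems et al. (2026), select convenient matrices from the family and allow norms above one.

**Iterated matrix products.** The word problem of a finite monoid is in $\mathsf{ACC}^0\subseteq\mathsf{TC}^0$ if all its subgroups are solvable, and is $\mathsf{NC}^1$-complete otherwise (Barrington, 1989; Barrington & Thérien, 1988). For finitely generated linear *groups*, the word problem is in $\mathsf{TC}^0$ in the solvable case (König & Lohrey, 2018) and is $\mathsf{NC}^1$-hard otherwise, by the results of Barrington, Robinson (1993) and Tits (1972).

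Multiplying $3\times3$ integer matrices is $\mathsf{GapNC}^1$-complete (Ben-Or & Cleve, 1992; Caussinus et al., 1998). Products of $2\times2$ matrices of affine forms cannot express every polynomial (Allender & Wang, 2016), but can approximate every formula (Bringmann et al., 2018). For the pair $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right),\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, the strongest earlier result we know is $\mathsf{NC}^1$-hardness (Allender et al., 1999; Mahajan et al., 2012). The new parts of Theorem 1 are the upper bounds for arbitrary matrix monoids and the $\mathsf{GapNC}^1$-completeness of all remaining cases.

**Techniques.** Our upper bound adapts holonomy decompositions (Eilenberg, 1976) and rank arguments for matrix semigroups (Okniński, 1998; Bumpus et al., 2020). Our lower bound combines commutator simulations in the style of Ben-Or and Cleve with the approximation idea of Bringmann et al. It also uses the $p$-adic Solovay–Kitaev method (Gamburd & Shahshahani, 2004; Bradford, 2018) and the comparison of directed and undirected diameters (Babai, 2006).

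## 3 Background

### 3.1 Linear Recurrent Neural Networks

Following Grazzi et al. (2025), one head of an LRNN layer computes

$$H_t=A(x_t)H_{t-1}+B(x_t),\qquad \hat y_t=\mathrm{dec}(H_t,x_t).\tag{1}$$

An *architecture* is any set $\mathcal A\subseteq\mathbb Q^{n\times n}$, with $n$ fixed. An *$\mathcal A$-LRNN* has a fixed number of layers and heads, all its transitions $A(x)$ lie in $\mathcal A$, and its token-wise maps $A,B,\mathrm{dec}$ are computable in $\mathsf{TC}^0$. The last condition covers the usual feed-forward blocks (Merrill et al., 2026). Arithmetic is exact, and numbers are binary fractions that need not be reduced.

Writing $A_t=A(x_t)$ and $B_t=B(x_t)$, the state is

$$H_t=A_t\cdots A_1H_0+\sum_{s\le t}A_t\cdots A_{s+1}B_s.\tag{2}$$

The essential computation is therefore

$$\mathrm{Scan}(\mathcal A):\quad\text{given }A_1,\dots,A_T\in\mathcal A,\text{ output }A_T\cdots A_1.$$

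### 3.2 Circuit Classes

All circuit families are nonuniform and have size polynomial in the input length $N$. Threshold circuits of constant depth define $\mathsf{TC}^0$. Boolean circuits of fan-in two and depth $O(\log N)$ define $\mathsf{NC}^1$. We use both names for functions as well as languages.

$\mathsf{GapNC}^1$ consists of the integer functions computed by formulas of depth $O(\log N)$ with binary $+$ and $\times$ gates, whose leaves are input bits or constants $0,\pm1$. The languages $\{x:f(x)>0\}$ with $f\in\mathsf{GapNC}^1$ form $\mathsf{PNC}^1$. We have $\mathsf{TC}^0\subseteq\mathsf{NC}^1\subseteq\mathsf{PNC}^1$, and neither inclusion is known to be strict.

We say that $\mathcal A$ *simulates* a function $f$ if

$$f(x)=\mathrm{post}\big(x,\mathrm{Scan}(\mathrm{pre}(x))\big),$$

where $\mathrm{pre}$ and $\mathrm{post}$ are in $\mathsf{TC}^0$ and $\mathrm{pre}(x)$ is a sequence in $\mathcal A$. Hardness refers to this notion of reduction. Every scan reduces to a $\mathsf{GapNC}^1$ function (Appendix A).

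### 3.3 Holonomy Groups

Let $S\subseteq K^{n\times n}$ be a monoid over a field $K$, and let $V\subseteq K^n$ be a subspace. The *holonomy group* $G_V(S)$ is the subgroup of $\mathrm{GL}(V)$ generated by

$$\{P|_V:\ P\in S,\ PV=V\}.$$

It records what the transitions can do to information stored in $V$ without erasing any of it. A group is *virtually solvable* if it has a solvable subgroup of finite index.

**Definition 1.** In characteristic zero, $S$ has

- **type I** if all its holonomy groups are solvable;
- **type II** if all are virtually solvable and some are not solvable;
- **type III** if some holonomy group is not virtually solvable.

The type of $\mathcal A$ is that of the monoid $\langle\mathcal A\rangle$ of its finite products, including $I$. If all matrices are invertible, only the group they generate matters, since every $G_V$ is a quotient of one of its subgroups.

## 4 Theoretical Analysis

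### 4.1 The Three Classes of Architectures

**Theorem 1 (Trichotomy).** *Let $\mathcal A\subseteq\mathbb Q^{n\times n}$ be arbitrary.*

1. *If $\mathcal A$ has type I, then $\mathrm{Scan}(\mathcal A)$ is in $\mathsf{TC}^0$.*
2. *If $\mathcal A$ has type II, then $\mathrm{Scan}(\mathcal A)$ is in $\mathsf{NC}^1$, and a finite subset of $\mathcal A$ simulates every language in $\mathsf{NC}^1$.*
3. *If $\mathcal A$ has type III, then a finite subset of $\mathcal A$ simulates every function in $\mathsf{GapNC}^1$.*

The upper bounds are proved in Appendix B. We compute modulo many small primes. The resulting finite monoids grow with the input, so results about a fixed finite monoid do not apply. We show that their holonomy groups are triangularizable up to bounded index and that their chains of principal ideals have bounded length. Both bounds depend only on $n$.

The lower bounds are proved in Appendix C. In type III we cannot choose the matrices, and their products need not approximate the inverses that a commutator construction requires. We therefore measure approximation by congruence modulo $p^k$. After a solvable part is removed, every element of the resulting $p$-adic group is approximated by a product of only $\mathrm{poly}(k)$ generators, with no inverses. This precision suffices to evaluate an arithmetic formula exactly.

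**Table 1.** Examples. The entries follow from Lemma 1 in Appendix A and Corollary 3 below.

| Transition matrices | Type |
|---|---|
| Diagonal or upper triangular matrices | I |
| Any solvable matrix group together with all rank-one matrices | I |
| Swaps of $n\ge5$ coordinates | II |
| Matrices with at most one nonzero entry per column, $n\ge5$ | II |
| $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ | III |
| $I-\frac12kk^\top$ for $k=(1,0)^\top$ and $k=(\frac35,\frac45)^\top$ | III |

**Corollary 1 (Networks).** *Every $\mathcal A$-LRNN is computable in $\mathsf{TC}^0$ if $\mathcal A$ has type I, and in $\mathsf{NC}^1$ if it has type II. If $\mathcal A$ has type III, one head with transitions in $\mathcal A$ and $B=0$ simulates the whole output sequence of any LRNN layer of any fixed dimension.*

The theorem also classifies individual models. Over a finite alphabet, a layer with a linear readout is a weighted automaton, that is, a function $w\mapsto u^\top A_{w_T}\cdots A_{w_1}v$.

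**Corollary 2 (Weighted automata).** *Evaluating a fixed weighted automaton over $\mathbb Q$ is in $\mathsf{TC}^0$, is $\mathsf{NC}^1$-complete, or is $\mathsf{GapNC}^1$-complete, according to the type of its minimal representation. Here a reduction may use a constant number of evaluations.*

Both corollaries are proved in Appendix C.5.

### 4.2 The Role of the Eigenvalues

The *Zariski closure* of $\langle\mathcal A\rangle$ is the monoid of complex matrices that satisfy every polynomial equation holding on $\langle\mathcal A\rangle$.

**Theorem 2.** *An architecture has the same type as the Zariski closure of the monoid it generates. There is an algorithm that computes the type of a given finite architecture.*

The proof is in Appendix D.1. Constraints such as $0<\beta<1$ or $0<\beta<2$ impose no polynomial equation, so they cannot affect the type. For positive eigenvalues the criterion becomes especially simple (Appendix D.2).

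**Corollary 3 (Positive eigenvalues).** *Suppose every eigenvalue of every matrix in $\mathcal A$ is real and strictly positive. Then $\mathcal A$ has type I if it is simultaneously triangularizable, and type III otherwise. If the matrices are also symmetric, $\mathcal A$ has type III as soon as two of them fail to commute.*

**Discussion.** Of the two obstacles found by Grazzi et al. (2025), triangularity persists in exact arithmetic and positivity does not. This is consistent with their parity theorem, because our simulations re-encode the input and use polynomially many bits. By their Proposition 1, products of GH matrices with eigenvalues in $(-1,1]$ have no eigenvalue of modulus one other than $1$, so they contain no nontrivial finite group. Allowing the eigenvalue $-1$ adds finite nonsolvable groups, which perform hard state-tracking with a constant number of bits.

### 4.3 Hardness with a Linear Readout

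The decoder in Theorem 1 uses modular arithmetic. When the transitions have continuous parameters, the sign of a linear function is enough.

**Theorem 3.** *Let $A(\theta)$ be an $n\times n$ matrix of rational functions over $\mathbb Q$ whose determinant is not identically zero. Let $\Theta\subseteq\mathbb R^k$ be a nonempty open set on which $A$ is defined, and put $\mathcal A=\{A(\theta):\theta\in\Theta\cap\mathbb Q^k\}$.*

1. *The type of $\mathcal A$ is I or III and does not depend on $\Theta$.*
2. *In type III, for every $L\in\mathsf{PNC}^1$, a $\mathsf{TC}^0$ encoder maps $x$ to two equally long sequences in $\mathcal A$, with products $P$ and $P'$, such that*
$$x\in L\iff u^\top(P-P')v>0.$$
*The vectors $u,v$ are signed coordinate vectors that depend only on $|x|$.*

The proof is in Appendix D.3. The second item describes two heads and a linear readout. It applies to DeltaNet, written as $I-\beta kk^\top/k^\top k$, in every dimension $n\ge2$ and on arbitrarily small open ranges of $\beta$ and $k$. The first item shows that a type II architecture, such as PD-SSM, cannot be given by a single parametrization of this kind.

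## 5 Conclusion

In exact arithmetic, every LRNN architecture of fixed dimension falls into one of three classes, determined by its holonomy groups. A proposed family of transitions can be classified by examining these groups, without a new circuit construction. Moreover, an $\mathsf{NC}^1$ algorithm for the scan of any one type III family would give one for all matrices of fixed size.

**Limitations and Future Work.** The reductions are unconditional, but whether the three classes differ is open. Our circuits are nonuniform, and our hardness results allow the input to be re-encoded at polynomial length. They do not describe the languages recognized on unprocessed input, or what training finds. For finite architectures of type III, we do not know when a linear readout suffices.

# Supplementary Material

Appendix A collects the classical results we use. Appendices B and C prove the results of Section 4.1. Appendix D proves those of Sections 4.2 and 4.3.

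## A Additional Background

We write $[X,Y]=XY-YX$ and $[\![g,h]\!]=ghg^{-1}h^{-1}$. Set $\delta_0(g)=g$, and let $\delta_{j+1}$ be the group commutator of two copies of $\delta_j$ in disjoint variables. A group has derived length at most $\ell$ exactly when it satisfies the law $\delta_\ell=1$. *Triangularizable* means simultaneously triangularizable over an algebraic closure.

In (F1)–(F3), $G\le\mathrm{GL}_r(K)$ with $r\le n$. See Wehrfritz (1973, Chapters 3, 9 and 10).

- **(F1)** (Zassenhaus.) If $G$ is solvable, its derived length is at most a computable number $\ell=\ell(n)$, independent of the field.
- **(F2)** (Jordan, Mal'cev, Platonov.) If $\operatorname{char}K=0$ and $G$ is virtually solvable, it has a triangularizable normal subgroup of index at most a computable number $c=c(n)$.
- **(F3)** (Tits, 1972.) If $\operatorname{char}K=0$, then $G$ is virtually solvable or contains a free group of rank two.
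- **(F4)** (See Serre, 1992.) A closed subgroup $\mathcal G\le\mathrm{GL}_r(\mathbb Z_p)$ is a $p$-adic Lie group. Its Lie algebra $\mathfrak g\subseteq\mathbb Q_p^{r\times r}$ satisfies, for all large $j$,
$$\mathcal G\cap(I+p^j\mathbb Z_p^{r\times r})=\exp(\mathfrak g\cap p^j\mathbb Z_p^{r\times r}).$$
The image of $\mathcal G$ under a continuous $p$-adic representation $\sigma$ has Lie algebra $d\sigma(\mathfrak g)$.
- **(F5)** (Barrington, 1989.) Products in a fixed finite group are computable in $\mathsf{NC}^1$, and in $\mathsf{TC}^0$ if the group is solvable. If it is not solvable, membership in any $\mathsf{NC}^1$ language is determined by a product of polynomially many group elements, each depending on one input bit.
- **(F6)** (Hesse et al., 2002.) Iterated addition, iterated multiplication and division of integers, and Chinese remaindering for primes of polynomial magnitude, are in $\mathsf{TC}^0$.

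By (F1)–(F3), in characteristic zero $G$ is solvable, respectively virtually solvable, exactly when it satisfies

$$\delta_\ell(g_1,g_2,\dots)=1,\qquad\text{respectively}\qquad\delta_\ell(g_1^{c!},g_2^{c!},\dots)=1.\tag{3}$$

So if either property fails, it fails in a finitely generated subgroup. We also use the standard fact that a Zariski-closed submonoid of $\mathrm{GL}_n(\mathbb C)$ is a group.

**Scans reduce to $\mathsf{GapNC}^1$.** Clear denominators using (F6). An integer is computed from its bits by a formula of logarithmic depth, and a balanced product of matrices of fixed size adds logarithmic depth. Polynomially many resulting integers $f_i$, with $|f_i|<2^{k-1}$, can be packed into the single $\mathsf{GapNC}^1$ value $\sum_i2^{ki}f_i$ and recovered in $\mathsf{TC}^0$. Thus one such value determines the products over all intervals of a sequence.

The next lemma shows that only images of products need to be considered in Definition 1.

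**Lemma 1.** *Let $Z$ have minimal rank in a matrix monoid $S_0$, and let $U=\operatorname{im}Z$. Then $PU=U$ for all $P\in ZS_0$. If $S_0=\{P\in S:PV=V\}$, then $G_V(S)$ is a quotient of the subgroup of $G_U(S)$ generated by the restrictions of $ZS_0$.*

*Proof.* For $P'\in S_0$, the space $ZP'U=\operatorname{im}(ZP'Z)$ lies in $U$ and has the same dimension, by minimality. In the second statement, $V=ZV\subseteq U$, so the subgroup in question can be restricted to $V$. The restriction is onto $G_V(S)$ because $P'|_V=(Z|_V)^{-1}(ZP')|_V$. ∎

## B Upper Bounds – Proofs

### B.1 Holonomy Groups under Reduction

**Lemma 2.** *Let $R$ be an integral domain of characteristic zero, and let $S\subseteq R^{n\times n}$ be a monoid of type I or II over the fraction field. Let $\varphi:R\to F$ be a ring homomorphism to a field. Every holonomy group $H$ of $\varphi(S)$ has a triangularizable normal subgroup $H_0$ of index at most $c(n)$. In type I, $H/H_0$ is solvable.*

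*Proof.* Let $H=G_V(\varphi(S))$ and $S_0=\{P\in S:\varphi(P)V=V\}$. Take $Z$ and $U$ from Lemma 1, and put $S_1=ZS_0\cup\{I\}$. By (F2), $G_U(S)$ has a triangularizable normal subgroup $G_0$ whose quotient $Q$ has order at most $c$. Consider the monoid homomorphisms

$$\rho:S_1\to H,\quad\rho(P)=\varphi(P)|_V,\qquad\qquad\pi:S_1\to Q,\quad\pi(P)=(P|_U)\,G_0.$$

The image of $\rho$ generates $H$, since $\varphi(P)|_V=\rho(Z)^{-1}\rho(ZP)$ for $P\in S_0$.

Let $\Delta\le H\times Q$ be generated by the pairs $(\rho(P),\pi(P))$, and set $H_0=\{h:(h,1)\in\Delta\}$. As $\Delta$ projects onto $H$, the subgroup $H_0$ is normal in $H$. Moreover, $H/H_0$ is a quotient of $\Delta/(H_0\times1)$, which embeds in $Q$. This proves the claims about index and solvability.

It remains to triangularize $H_0$. For $q\in Q$, let $\Lambda_q$ be the $F$-span of $\{\rho(P):\pi(P)=q\}$. Then $\Lambda_q\Lambda_{q'}\subseteq\Lambda_{qq'}$, and $\Lambda_1$ is an algebra with identity. It contains $\rho(P)^{|Q|}$, and by Cayley–Hamilton it contains the inverse of that matrix. Hence

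$$\rho(P)^{-1}=\rho(P)^{|Q|-1}\rho(P)^{-|Q|}\in\Lambda_{\pi(P)^{-1}}.$$

It follows that $h\in\Lambda_q$ for every $(h,q)\in\Delta$. In particular, $H_0\subseteq\Lambda_1$.

Elements $P_i,P_i',P_i''$ of $\pi^{-1}(1)$ act on $U$ by simultaneously triangular matrices. Their additive commutators are strictly triangular there, so

$$\Big(\prod_{i=1}^nP_i\,[P_i',P_i'']\Big)Z=0.$$

Apply $\varphi$ and restrict to $V$, where $\varphi(Z)$ is invertible. By multilinearity, the ideal of $\Lambda_1$ generated by commutators is nilpotent. It therefore annihilates every composition factor of $V\otimes\bar F$. Each factor is then a simple module over a commutative algebra, and so has dimension one. Thus $\Lambda_1$ is triangularizable. ∎

### B.2 Chains of Ideals Are Short

**Lemma 3.** *There is a number $h(m)$ with the following property. Let $S\subseteq F^{m\times m}$ be a finite monoid over any field. Every chain of orbits $Sv_0\supsetneq Sv_1\supsetneq\dots\supsetneq Sv_t$ of vectors has $t\le h(m)$.*

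*Proof.* Write $v_i=a_iv_{i-1}$ with $a_i\in S$. By descending induction on $r$, we find a bound $h_r$ for chains with $\operatorname{rank}(a_t\cdots a_1)\ge r$. We may take $h_{m+1}=0$.

Cut such a chain into $b$ full blocks of $h_{r+1}+1$ steps and a shorter remainder. Let $y_i$ be the product of block $i$, and let $u_i$ be the vector after it. Each $y_i$ has rank at most $r$, by induction. Hence every nonempty product of consecutive blocks has rank exactly $r$, and

$$\operatorname{im}y_i\oplus\ker y_{i+1}=F^m\qquad(1\le i<b).$$

We claim that $\operatorname{im}y_j\cap\ker y_{i+1}\ne0$ whenever $j\ge i+2$. The product $z=y_j\cdots y_{i+1}$ has image $\operatorname{im}y_j$ and kernel $\ker y_{i+1}$. If these met trivially, all positive powers of $z$ would have the same kernel. Some power $z^\omega$ is idempotent, so $I-z^\omega$ would map into $\ker y_{i+1}$. This gives

$$u_{i+1}=y_{i+1}u_i=y_{i+1}z^\omega u_i=y_{i+1}z^{\omega-1}u_j\in Su_j,$$

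contradicting strictness.

Choose bases of these images and kernels. For odd $i,j<b$, form the determinant whose columns are the bases of $\operatorname{im}y_j$ and $\ker y_{i+1}$. These determinants form a triangular matrix of order $\lfloor b/2\rfloor$ with nonzero diagonal. Laplace expansion along the first $r$ columns bounds its rank by $\binom mr\le2^m$. So $h_r=(2^{m+1}+2)(h_{r+1}+1)$ works, and we set $h(m)=h_0$. ∎

### B.3 From Groups to Monoids

**Lemma 4.** *Let $S\subseteq\mathbb F_p^{n\times n}$ be a monoid. Products of $T$ elements of $S$ are computed by circuits of size $\mathrm{poly}(p,T)$ and depth depending only on $n$. The circuits use Boolean gates of unbounded fan-in and gates that multiply at most $T$ elements of a holonomy group of $S$.*

*Proof.* Any function of a constant number of matrices or subspaces over $\mathbb F_p$ is a lookup table of size $\mathrm{poly}(p)$. We use such tables freely.

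Define the *level* of $x\in S$ as the greatest length of a strictly decreasing chain of ideals $Sx_0S\supsetneq\dots\supsetneq SxS$. Lemma 3, applied to the linear maps $x\mapsto axb$, bounds all levels by $h(n^2)$. If $x\in SyS$, the level of $y$ is at most that of $x$. Equality implies $SxS=SyS$, and hence equality of ranks. We also need

$$S(ax)S=SxS\ \Longrightarrow\ x\in Sax.\tag{4}$$

To see this, write $x=uaxv$. Iteration gives $x=(ua)^\omega xv^\omega$ with $(ua)^\omega$ idempotent, so $x=(ua)^\omega x$.

The circuit runs in rounds $r=0,\dots,h(n^2)$. Before round $r$, it knows which intervals of the input have a product of level below $r$, and it knows those products. Call the other nonempty intervals *deep*. Empty intervals have product $I$.

**Cutting a deep interval.** Fix a deep interval $[s,t]$. Let $t_1<\dots<t_m$ be the right endpoints of its inclusion-minimal deep subintervals, and let $M_i$ be the products of those subintervals. Let $x_i$ be the product over $[s,t_i]$, and $C_i$ the product over $(t_i,t_{i+1}]$.

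The intervals defining $M_i$, $C_i$ and $x_1$ are not deep once their last letter is deleted. The interval $(t_m,t]$ is not deep either. All these products are therefore available, and locating the endpoints takes constant depth.

**Computing a candidate.** Suppose the product over $[s,t]$ has level exactly $r$. Then the products of all its deep subintervals generate the same ideal and have the same rank. Since $x_i\in M_iS$, the space $V_i=\operatorname{im}x_i$ equals the known space $\operatorname{im}M_i$. Also $C_iV_i=V_{i+1}$.

Write $x_i=\alpha x_1$ with $\alpha\in S$. By (4), some $\beta\in S$ satisfies $\beta\alpha x_1=x_1$. Hence a table indexed by $(V_1,V_i)$ can supply $\alpha_i,\beta_i\in S$ with

$$\alpha_iV_1=V_i,\qquad\beta_i\alpha_i|_{V_1}=\mathrm{id}.$$

These conditions imply $\alpha_i\beta_i|_{V_i}=\mathrm{id}$. The maps $g_i=(\beta_{i+1}C_i\alpha_i)|_{V_1}$ belong to $G_{V_1}(S)$, and

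$$x_m=\alpha_m\,g_{m-1}\cdots g_1\,\beta_1x_1.$$

One group gate computes the middle product, with identities at unused positions. We include a gate for each of the at most $p^{n^2}$ choices of $V_1$ and select the relevant one. Multiplying by the product over $(t_m,t]$ gives the answer. If the level exceeds $r$, the same circuit returns some arbitrary candidate.

**Checking candidates.** Use the known products as candidates for intervals that are not deep. Accept the candidate for $[s,t]$ if it has level at most $r$ and, for every $t'\in[s,t]$, the candidate for $[s,t']$ is the $t'$-th input times the candidate for $[s,t'-1]$. Accepted candidates are correct by induction on $t'$. If the true product has level at most $r$, so do all its prefixes, and its candidate is accepted. This establishes the invariant for the next round. ∎

### B.4 The Upper Bounds of Theorem 1

Let $\mathcal A$ have type I or II. Let $S$ be the monoid of integer matrices of the form $\lambda P$, with $\lambda\in\mathbb Q^\times$ and $P\in\langle\mathcal A\rangle$. Since $G_V(S)\le\mathbb Q^\times G_V(\langle\mathcal A\rangle)$, the type of $S$ is no higher than that of $\mathcal A$.

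After clearing denominators, it suffices to multiply elements of $S$. The result has polynomially many bits. By (F6), it suffices to compute it modulo polynomially many primes $p$ of polynomial magnitude. By Lemma 4, it then suffices to multiply elements $g_1,\dots,g_T$ of a holonomy group $H$ of $S\bmod p$.

Take $H_0$ from Lemma 2. The quotient $H/H_0$ is one of finitely many groups, independently of $p$. By (F5), the cosets of all prefix products are computable in $\mathsf{TC}^0$ in type I and in $\mathsf{NC}^1$ in type II. Choose representatives $r_t$ of these cosets, with $r_0=I$. Then

$$g_T\cdots g_1=r_T\,h_T\cdots h_1,\qquad h_t=r_t^{-1}g_tr_{t-1}\in H_0.$$

All eigenvalues of elements of $H_0$ lie in $\mathbb F_q$, where $q=p^{n!}$. A common eigenvector with prescribed eigenvalues solves a linear system over $\mathbb F_q$, so $H_0$ is triangularizable over $\mathbb F_q$.

An entry of a product of $T$ triangular matrices is a sum over monotone paths of indices. There are at most $(T+1)^{O(n)}$ paths, and each contributes a product of $T$ scalars. Such a product is computed by testing for zeros and adding discrete logarithms, which are supplied by tables. The sum is computed coordinatewise over $\mathbb F_p$. These steps are in $\mathsf{TC}^0$, which proves both upper bounds. ∎

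## C Lower Bounds – Proofs

### C.1 Type II

Some holonomy group $G_V$ violates the law $\delta_\ell=1$. The violation occurs in a subgroup generated by finitely many restrictions $P_j|_V$, with $P_j\in\langle\mathcal A\rangle$. Fix a basis of $V$. For all but finitely many primes $p$, these generators reduce to invertible matrices modulo $p$ and the violation survives.

Fix such a prime. By (F1), the reductions generate a finite nonsolvable group. Since it is finite, each of its elements is a product of generators without inverses. In the program given by (F5), replace each group element by a corresponding word over $\mathcal A$. The decoder restricts the product to $V$ and reduces it modulo $p$. ∎

### C.2 Formulas as Products of Exponentials

Let $\mathfrak h\ne0$ be a Lie algebra of matrices over $\mathbb R$ or $\mathbb Q_p$ that is *perfect*, meaning $[\mathfrak h,\mathfrak h]=\mathfrak h$. Fix a basis $E_1,\dots,E_s$. The linear map $(Y_i)\mapsto\sum_i[E_i,Y_i]$ is onto $\mathfrak h$, so there are linear maps $\tau_i:\mathfrak h\to\mathfrak h$ with

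$$X=\sum_{i=1}^s[E_i,\tau_iX]\qquad(X\in\mathfrak h).\tag{5}$$

**Lemma 5.** *Let $f$ have a formula of depth $D\ge1$, and put $e=2^D$ and $J=(8s)^D$. There are $X_1,\dots,X_J\in\mathfrak h$ of norm $2^{O(D)}$, and functions $a_j(x)\in\{0,\pm1\}$ that each depend on at most one input bit, such that as power series in $\varepsilon$,*

$$W_x(\varepsilon):=\exp(\varepsilon a_JX_J)\cdots\exp(\varepsilon a_1X_1)=I+\varepsilon^ef(x)E_1+O(\varepsilon^{e+1}).$$

*Proof.* Using the constants $0$ and $1$, rewrite the formula as a complete tree of depth $D$ whose gates compute $f_1f_2+f_3f_4$. For a node $g$ of height $d$ and any $X\in\mathfrak h$, we construct a product

$$W(g,X)=I+\varepsilon^{2^d}gX+O(\varepsilon^{2^d+1}).$$

At a leaf, take $\exp(\varepsilon gX)$. At a gate, take

$$W(g,X)=\prod_{i=1}^s[\![W(f_1,E_i),W(f_2,\tau_iX)]\!]\ \prod_{i=1}^s[\![W(f_3,E_i),W(f_4,\tau_iX)]\!].$$

Suppose $y=I+\varepsilon^kY+O(\varepsilon^{k+1})$ and $z=I+\varepsilon^kZ+O(\varepsilon^{k+1})$. The identity $[\![y,z]\!]-I=(yz-zy)y^{-1}z^{-1}$ gives

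$$[\![y,z]\!]=I+\varepsilon^{2k}[Y,Z]+O(\varepsilon^{2k+1}).$$

Together with (5), this proves the expansion of $W(g,X)$.

A product of exponentials is inverted by reversing it and changing signs. So the number of factors grows by $8s$ at each level. In $W(f,E_1)$, each $X_j$ is, up to sign, a basis vector transformed by at most $D$ of the maps $\tau_i$. This gives the norm bound. ∎

### C.3 Short Products without Inverses

**Lemma 6.** *Let $p$ be odd, and let $\mathcal K\le\mathrm{GL}_m(\mathbb Z_p)$ be the closure of the group generated by a finite set $\Gamma$. Suppose its Lie algebra $\mathfrak h$ is nonzero and perfect. Then every element of $\mathcal K$ is congruent modulo $p^k$ to a product of at most $\mathrm{poly}(k)$ elements of $\Gamma$.*

*Proof.* Let $\mathcal K_j$ be the kernel of reduction modulo $p^j$, and put $\mathcal L=\mathfrak h\cap\mathbb Z_p^{m\times m}$. By (F4), $\mathcal K_j=\exp(p^j\mathcal L)$ for large $j$. In (5), take the $E_i$ to be a $\mathbb Z_p$-basis of $\mathcal L$. Choose $c_0\ge0$ with $p^{c_0}\tau_i\mathcal L\subseteq\mathcal L$ for all $i$.

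**With inverses.** Let $d(k)$ be the diameter of $\mathcal K/\mathcal K_k$ with respect to $\Gamma\cup\Gamma^{-1}$. Fix $g\in\mathcal K$ and a large $j$. Some word $w$ of length at most $d(2j+c_0)$ satisfies $w^{-1}g=\exp(p^{2j}X)$ with $X\in p^{c_0}\mathcal L$.

Since $\exp(p^jY)\equiv I+p^jY\pmod{p^{2j}}$ for $Y\in\mathcal L$, there are words $y_i,z_i$ of length at most $d(2j)$ with

$$y_i\equiv I+p^jE_i,\qquad z_i\equiv I+p^j\tau_iX\pmod{p^{2j}}.$$

The commutator identity above gives

$$\prod_i[\![y_i,z_i]\!]\equiv I+p^{2j}X\equiv w^{-1}g\pmod{p^{3j}}.$$

Hence $d(3j)\le(4s+1)\,d(2j+c_0)$. Since $d$ is nondecreasing, $d(k)\le(4s+1)\,d(\lfloor3k/4\rfloor)$ for large $k$. So $d$ is polynomially bounded.

**Without inverses.** Put $Q=\mathcal K/\mathcal K_k$, and let $B_t\subseteq Q$ consist of the products of at most $t$ elements of $\Gamma$. Suppose $|B_t|\le|Q|/2$. The average of $|gB_t\cap B_t|$ over $g\in Q$ is $|B_t|^2/|Q|$, so some $g$ has $|gB_t\setminus B_t|\ge|B_t|/2$.

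The function $g\mapsto|gB_t\setminus B_t|$ is subadditive and takes the same value at $g$ and $g^{-1}$. Therefore some $\gamma\in\Gamma$ satisfies $|\gamma B_t\setminus B_t|\ge|B_t|/(2d(k))$, and

$$|B_{t+1}|\ge\Big(1+\frac1{2d(k)}\Big)|B_t|.$$

As $|Q|\le p^{m^2k}$, we reach $|B_t|>|Q|/2$ for some $t=O(k\,d(k))$. Then $B_t$ meets $gB_t^{-1}$ for every $g$, so $B_{2t}=Q$. ∎

### C.4 Type III

**Finding a perfect Lie algebra.** By (3), finitely many restrictions $P_j|_V$, with $P_j\in\langle\mathcal A\rangle$, generate a group that is not virtually solvable. Fix a basis of $V$ and an odd prime $p$ for which they lie in $\mathrm{GL}_r(\mathbb Z_p)$, where $r=\dim V$. Let $\mathcal G$ be the closure of this group, with Lie algebra $\mathfrak g$.

If $\mathfrak g$ were solvable, Lie's theorem and (F4) would give a triangularizable subgroup of finite index in $\mathcal G$. So the quotient of $\mathfrak g$ by its solvable radical $\mathfrak r$ is nonzero and semisimple.

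Conjugation defines a representation $\sigma$ of $\mathcal G$ on $\mathfrak g/\mathfrak r$. Choose a $\mathbb Z_p$-basis of $\mathbb Z_p^{r\times r}$ adapted to the subspaces $\mathfrak r\subseteq\mathfrak g$. Then $\sigma(g)$ is a diagonal block of the map $Y\mapsto gYg^{-1}$. Its entries are fixed $\mathbb Z_p$-bilinear functions of $g$ and $g^{-1}$.

The compact group $\mathcal K=\sigma(\mathcal G)$ has Lie algebra $\mathfrak h=\operatorname{ad}(\mathfrak g/\mathfrak r)$, which is nonzero and perfect. Thus Lemma 6 applies to $\Gamma=\{\sigma(P_j|_V)\}$. We keep its notation $\mathcal L$ and $E_i$. The matrix $E_1$ has an entry that is a $p$-adic unit, because $E_1/p\notin\mathcal L$.

**Encoding.** Let $f\in\mathsf{GapNC}^1$ and fix the input length $N$. Apply Lemma 5, so that $e$ and $J$ are polynomial in $N$. Choose $b=O(\log N)$ with $p^bX_j\in p\mathcal L$ for all $j$. Choose a sufficiently large $k=\mathrm{poly}(N)$ with $|f(x)|<p^k/2$ for all inputs.

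The series $\exp(\eta\,a_jp^bX_j)$ in $\eta$ have $p$-adically integral coefficients, and hence so does $W_x(p^b\eta)$. Put $\kappa=be+k$ and $K=\kappa(e+1)$. Substituting $\eta=p^\kappa$ gives

$$W_x(p^{b+\kappa})\equiv I+p^{K-k}f(x)E_1\pmod{p^K}.\tag{6}$$

Every factor on the left belongs to $\mathcal K$, by (F4). By Lemma 6, it is congruent modulo $p^K$ to a product of $\mathrm{poly}(N)$ elements of $\Gamma$. For each factor and each value of its input bit, hardwire the corresponding word in the $P_j$, written out over $\mathcal A$. The encoder selects and concatenates these words. Only the finitely many matrices occurring in the $P_j$ are used.

**Decoding.** From the exact product $P$, the decoder computes $g=P|_V$ and $g^{-1}$ by a constant number of rational operations. It reduces their entries modulo $p^K$ as follows. First it cancels common powers of $p$ in each fraction. A remaining denominator $u$ is a unit, with inverse $u_0\sum_{i<K}(1-uu_0)^i$ modulo $p^K$, where $uu_0\equiv1\pmod p$.

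The decoder then evaluates $\sigma(g)$ modulo $p^K$, using hardwired coefficients. The result is the right side of (6). A unit entry of $E_1$ reveals $f(x)$ modulo $p^k$, and therefore $f(x)$. All steps are in $\mathsf{TC}^0$ by (F6). This completes the proof of Theorem 1. ∎

### C.5 Proofs of Corollaries 1 and 2

For Corollary 1, equation (2) computes a layer in $\mathsf{TC}^0$ from its inputs and all interval products. Composing a fixed number of layers gives the upper bounds. By Appendix A, the interval products of an arbitrary layer are determined by one $\mathsf{GapNC}^1$ value. In type III, Theorem 1 computes that value with one scan, which is a head with $H_0=I$ and $B=0$.

For Corollary 2, let $f$ be the function and let $A_w$ denote the product along a word $w$. In a minimal representation, the vectors $A_xv$ span $\mathbb Q^n$ and the covectors $u^\top A_y$ span its dual. Otherwise we could pass to an invariant subspace or a quotient. Each entry of $A_w$ is therefore a fixed linear combination of finitely many values $f(xwy)$, with $x,y$ fixed words. So evaluating $f$ and computing the scan reduce to each other. ∎

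## D Parameter Ranges and Linear Readouts – Proofs

### D.1 Proof of Theorem 2

Let $S=\langle\mathcal A\rangle$, and let $M$ be its Zariski closure. Each $G_V(S)$ embeds in $G_{V\otimes\mathbb C}(M)$, so the type of $M$ is at least that of $S$.

Conversely, suppose all holonomy groups of $S$ satisfy one of the laws (3). It suffices to prove that law for the holonomy groups of each finitely generated submonoid $\langle h_1,\dots,h_m\rangle$ of $M$.

Let $X$ be a product of irreducible components of $M$ containing $(h_1,\dots,h_m)$. Then $X$ is irreducible and $S^m\cap X$ is dense in it. The coordinate projections are matrices $x_1,\dots,x_m$ over the domain $R=\mathbb C[X]$. We claim that the holonomy groups of $S'=\langle x_1,\dots,x_m\rangle$, over the fraction field of $R$, satisfy the law.

Suppose not. By Lemma 1, the law fails in a group generated by the restrictions of finitely many $y_j\in S'$ to the image $U$ of some element of $S'$. Choose a basis of $U$ among the columns of that element, and collect it in a matrix $C$. Then $y_jC=CY_j$, where the $Y_j$ are invertible and generate a group violating the law.

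On a nonempty open subset of $X$, the matrix $C$ has full column rank, all $Y_j$ are defined and invertible, and the violation persists. This subset contains a point of $S^m$. At that point $C$ is rational, and its column space carries a holonomy group of $S$ that violates the law. This contradiction proves the claim.

Now apply Lemma 2 to $S'$ and to evaluation at $(h_1,\dots,h_m)$. The holonomy groups of $\langle h_1,\dots,h_m\rangle$ are virtually solvable, and are solvable if $S$ has type I. Hence they satisfy the required law.

For finite $\mathcal A$, the algorithm of Hrushovski et al. (2018) computes defining equations for $M$. A law holds on $G_V(M)$ exactly when it holds on the monoid $\{P|_V:P\in M,\ PV=V\}$, since the closure of this monoid in $\mathrm{GL}(V)$ is a group. The assertion that either law (3) holds for all $V$ is therefore a first-order sentence over $\mathbb C$. Quantifier elimination decides it. ∎

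### D.2 Proof of Corollary 3

All matrices are invertible, so the type is determined by the group $G$ they generate. If $\mathcal A$ is triangularizable, then $G$ is solvable.

Conversely, suppose $G$ is virtually solvable. By (F2), the powers $A^{c!}$, for $A\in\mathcal A$, are simultaneously triangularizable. A matrix with positive spectrum is the principal $c!$-th root of $A^{c!}$, and hence a polynomial in $A^{c!}$. So $\mathcal A$ is triangularizable.

Finally, if two real symmetric matrices are simultaneously triangularizable, their additive commutator is both nilpotent and skew-symmetric. It is therefore zero. ∎

### D.3 Proof of Theorem 3

The rational points of any nonempty open subset of $\mathbb R^k$ are Zariski dense. So the closure of $\langle\mathcal A\rangle$ does not depend on $\Theta$, and by Theorem 2 neither does the type. Shrink $\Theta$ so that all its matrices are invertible, and let $G$ be the group generated by $\mathcal A$.

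**Products fill a coset.** Put $\Pi_m(\theta_1,\dots,\theta_m)=A(\theta_m)\cdots A(\theta_1)$, and let $Z_m$ be the Zariski closure of its image in $\mathrm{GL}_n(\mathbb C)$. These sets are irreducible and their dimensions are nondecreasing. Fix $m$ at which the dimension has reached its maximum.

Choose a rational point $\theta^0\in\Theta^m$ where the differential of $\Pi_m$ has its generic rank $\dim Z_m$. Set $g=\Pi_m(\theta^0)$. Comparing dimensions gives

$$gZ_m=Z_{2m}=Z_mg,\qquad AZ_m=Z_{m+1}=Z_mA\quad(A\in\mathcal A).$$

The set $\mathcal N=g^{-1}Z_m$ contains $I$ and is normalized by $g$. It satisfies $\mathcal N\mathcal N\subseteq g^{-2}Z_{2m}=\mathcal N$. Hence $\mathcal N$ is a connected algebraic group, defined over $\mathbb Q$.

Every $A\in\mathcal A$ normalizes $Z_m$, and so normalizes $\mathcal N=Z_mZ_m^{-1}$. For $A,A'\in\mathcal A$, left multiplication by $A^{-1}A'$ preserves $Z_m=\mathcal Ng$, so $A^{-1}A'\in\mathcal N$. Therefore $G\mathcal N/\mathcal N$ is cyclic.

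If $\mathcal N$ is solvable, so is $G$, and the type is I. Otherwise the Zariski closure of $G$ contains a connected nonsolvable group. Then $G$ is not virtually solvable, and the type is III. This proves the first item.

**Encoding.** Assume type III. The Lie algebra of $\mathcal N(\mathbb R)$ is not solvable, so its derived series stabilizes at a nonzero perfect algebra $\mathfrak h$. The map $g^{-1}\Pi_m$ is a submersion into $\mathcal N(\mathbb R)$ at $\theta^0$. It therefore maps a small closed box around $\theta^0$, contained in $\Theta^m$, onto a neighborhood $\mathcal O$ of $I$.

Let $L=\{x:f(x)>0\}$. Replacing $f$ by $2f-1$, we may assume $|f(x)|\ge1$. Apply Lemma 5 to $\mathfrak h$, write $w_j=\exp(\varepsilon a_jX_j)$, and put $\Lambda=1+\sum_j\|X_j\|$. The coefficient of $\varepsilon^i$ in $W_x$ has norm at most $\Lambda^i/i!$. For $0<\varepsilon\Lambda\le1$, it follows that

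$$\|W_x(\varepsilon)-I-\varepsilon^ef(x)E_1\|\le(\varepsilon\Lambda)^{e+1}.$$

The element $g^{j-1}w_jg^{1-j}$ lies in $\mathcal N(\mathbb R)$, within distance $2^{O(J)}\varepsilon\Lambda$ of $I$. For a sufficiently small $\varepsilon=2^{-\mathrm{poly}(N)}$, it lies in $\mathcal O$. Thus $b_j=g^jw_jg^{1-j}$ is a value of $\Pi_m$ on the box, and the product telescopes:

$$b_J\cdots b_1=g^JW_x(\varepsilon).$$

Round the parameters of each $b_j$ to rationals in the box, with error at most $\varepsilon^{e+1}$. This takes polynomially many bits. Each block depends on at most one input bit, so the encoder only selects between hardwired parameter lists.

**Readout.** Let $P$ be the rounded product. Let $P'=g^J$, obtained by repeating the block $\theta^0$. Since $\Pi_m$ is bounded and Lipschitz on the box,

$$\|P-P'-\varepsilon^ef(x)\,g^JE_1\|\le2^{O(J)}(\varepsilon\Lambda)^{e+1}.$$

As $g$ is fixed and invertible, some entry of $g^JE_1$ has magnitude at least $2^{-O(J)}$. Choose signed coordinate vectors $u,v$ that select this entry with a positive sign. The main term of $u^\top(P-P')v$ then has the sign of $f(x)$ and magnitude at least $\varepsilon^e2^{-O(J)}$. It exceeds the error once $\varepsilon\Lambda^{e+1}2^{O(J)}<1$, which again holds for some $\varepsilon=2^{-\mathrm{poly}(N)}$. Hence $u^\top(P-P')v>0$ exactly when $x\in L$. ∎
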